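# THE COMPUTATIONAL LIMIT OF MODEL SELECTION WITH CATEGORIAL EFFECT MODIFIERS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Penalties that fuse the levels of a nominal effect modifier are used in place of a search through all models. Under the learning with errors assumption of lattice cryptography, we show that no polynomial-time method can replace this search in general. The setting is a normal linear model with $p\to\infty$ well-conditioned normal covariates, polynomially many levels, and $m$ observations per level. Suppose each coefficient takes about $p^\rho$ values, $0<\rho<1/2$, each shared by sufficiently many levels. In units of the error standard deviation, let these values be at least one apart and of size up to about $p^\rho$. Then complete enumeration finds the model once $m/p$ exceeds $2\rho/(1+2\rho)$, and no method does so below that value. The threshold for polynomial-time methods is $m=p-p^{1-2\rho+o(1)}$. Below it, there is a distribution of fused coefficients that cannot be told efficiently from normal random effects, and for which no polynomial-time estimator improves on ridge regression by any constant factor. For a fixed number of values, a smaller gap is obtained if the covariates are independent and the separation grows like a power of $p$.

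*Key words and phrases:* Categorial predictors, computational lower bounds, fusion penalties, learning with errors, ridge regression, varying-coefficient models.

## 1. Introduction

In a varying-coefficient model (Hastie and Tibshirani (1993)) the effects of covariates $x_1,\ldots,x_p$ depend on a further variable $u$. If $u$ is a nominal factor with levels $1,\ldots,k$, one has

$$y=x_1\beta_{1r}+\cdots+x_p\beta_{pr}+\epsilon\qquad\text{on level } u=r.$$

Model selection then means deciding, for each covariate separately, which levels share a coefficient and on which levels the coefficient is zero. Gertheiss and Tutz (2012) counted the resulting models and found that complete enumeration is feasible only for very small $p$ and $k$. They proposed to penalize the coefficients and their pairwise differences instead, as Bondell and Reich (2009) had done for the analysis of variance. For fixed $p$ and $k$, an adaptive version of their estimator selects the true model consistently.

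The adaptive weights are built from least squares estimates, so every level needs at least $p$ observations. A fused model, however, has far fewer than $pk$ parameters, and one would hope to find it from much less data. In variable selection the Lasso fulfils this hope. The question considered here is whether any feasible method does so for the fusion of nominal levels.

Later work has not settled it. Stokell, Shah, and Tibshirani (2021) used a nonconvex penalty that can be minimized exactly for a single factor and needs only the optimal order of separation. Behdin et al. (2026) proved cluster recovery for an exact fusion criterion. Li and Li (2026) showed that pairwise fusion can work with far fewer than $p$ observations per level if the departures from a shared coefficient vector are sparse. Negative results for related problems cover particular classes of methods, such as convex penalties (Amelunxen et al. (2014); Celentano and Montanari (2022)) or message passing (Barbier et al. (2019)).

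We answer the question for all polynomial-time methods, assuming that the learning with errors (LWE) problem is hard. Errors are normal, the design is rotation invariant up to a well-conditioned covariance matrix, and all parameters are polynomially bounded in $p$. The decisive quantity is the standard error $\nu$ of ridge regression on a single level.

- If distinct coefficients are at least $\nu\log^2p$ apart, rounding a ridge estimate gives the true model.
- If they may be as close as $\nu p^{-\delta}$, for some fixed $\delta>0$, no polynomial-time method finds the model, and none estimates better than ridge regression for a suitable distribution of fused coefficients. This requires that the coefficients may take enough values to fill their range, and that their typical size is at most $\sqrt p$ times the separation.

For normal covariates we also determine the sample size needed by complete enumeration. If the number of values per coefficient is a small power of $p$, enumeration needs a small fraction of $p$ observations per level, whereas feasible methods need $(1-o(1))p$.

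The closest earlier lower bounds also rest on lattice problems. Gupte, Vafa, and Vaikuntanathan (2024) showed that sparse regression is hard for certain ill-conditioned designs, and for essentially isotropic normal designs in a regime where the coefficients are not identifiable. Vafa and Vaikuntanathan (2025) and Bogdanov et al. (2025) considered the search for bounded integer vectors that a normal matrix maps close to zero. Dean and Goldsmith (2017) proposed a cryptosystem based on a related decoding problem; see Sakzad and Steinfeld (2020) for attacks by linear estimation. In our result the design is well conditioned, the model is identifiable, the estimator may be of any form, and the bound is matched by an algorithm.

Section 2 describes the setting, and Section 3 contains the general results. In Section 4 they are turned into thresholds for the sample size. Section 5 treats a fixed number of values per coefficient. All proofs are collected in the Appendix.

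## 2. Estimation with a Nominal Effect Modifier

With $m$ observations on each level, write

$$y_r=X_r\beta_r+\epsilon_r,\qquad \epsilon_r\sim N(0,\sigma^2I_m),\qquad r=1,\ldots,k, \tag{2.1}$$

where $\beta_r=(\beta_{1r},\ldots,\beta_{pr})^T$, and all $X_r$ and $\epsilon_r$ are independent. We let $p\to\infty$. The numbers $k$ and $m$, the scale parameters $\sigma,\Delta,L$, and the reciprocals of the latter are bounded by a fixed power of $p$. A quantity is *negligible* if it is $O(p^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Throughout, the design is of the following form.

**(D)** $X_r=U_r\Omega^{1/2}$, where $\Omega$ is symmetric with eigenvalues in $[1/\kappa,1]$ for a fixed $\kappa$. The $m\times p$ matrices $U_r$ are identically distributed, $U_rO$ has the same distribution as $U_r$ for each orthogonal $O$, and $\|U_r\|$ is w.o.p. bounded by a fixed power of $p$.

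The main example is the *normal design*, in which the rows of $X_r$ are independent $N(0,\Omega)$. For this design, level-specific intercepts can be removed by orthonormal contrasts, at the cost of one observation per level. They are therefore omitted.

### 2.1. Fused coefficients

The *model* of $\beta=(\beta_{jr})$ is the list of all true equations $\beta_{jr}=\beta_{jr'}$ and $\beta_{jr}=0$. Let $\mathcal B$ be the set of those $\beta$ that satisfy:

**(B1)** for each $j$, the coefficients $\beta_{j1},\ldots,\beta_{jk}$ take at most $s$ values, each on at least $g$ levels;

**(B2)** for each $j$, any two of $0,\beta_{j1},\ldots,\beta_{jk}$ are equal or at least $\Delta$ apart;

**(B3)** $\|\beta_r\|^2\le pL^2$ for each $r$.

Whenever $\mathcal B$ is used, we assume

$$L\ge\Delta,\qquad 2\le s\le p,\qquad g\ge s\log^4p,\qquad k\ge sg\log^3p. \tag{2.2}$$

For a given method, consider the infimum over $\mathcal B$ of the probability of selecting the true model. The method is *consistent* if this infimum tends to one, and it *fails* if the infimum tends to zero. Estimates are judged by

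$$\operatorname{err}(\hat\beta)=\frac1k\sum_{r=1}^k\|\hat\beta_r-\beta_r\|^2 .$$

For the normal design with $\Omega=I$, this is the mean squared error of prediction minus $\sigma^2$. All methods may use $s,g,\Delta,L,\sigma$ and $\Omega$.

### 2.2. Enumeration and ridge regression

*Complete enumeration* returns a minimizer $\hat\beta^{E}$ of

$$\operatorname{RSS}(b)=\sum_r\|y_r-X_rb_r\|^2$$

among all $b$ that satisfy (B1), (B2) and $\max|b_{jr}|\le\sqrt pL$. It can be computed by solving one quadratic program for each model and each ordering of its values.

At the other extreme, the ridge estimate $(X_r^TX_r+\sigma^2L^{-2}I)^{-1}X_r^Ty_r$ makes no use of fusion. It is the best linear predictor in a random effects model with variance $L^2$. In that model its mean squared error per coefficient is

$$\nu_r^2=\frac1p\operatorname{tr}\big(X_r^TX_r/\sigma^2+I/L^2\big)^{-1}. \tag{2.3}$$

Since the estimate is linear, its expected squared error is at most $pE\nu_r^2$ for any random $\beta_r$ with $E\beta_r\beta_r^T\preceq L^2I$. If $\Omega=I$, rotation invariance gives the same bound for every fixed $\beta_r$ that satisfies (B3).

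For model selection we use the rescaled version

$$\tilde\beta_r=\frac{H_ry_r}{p^{-1}\operatorname{tr}(H_rX_r)},\qquad H_r=(X_r^TX_r+\sigma^2L^{-2}\Omega)^{-1}X_r^T .$$

*Rounded ridge regression* declares two of $0,\beta_{j1},\ldots,\beta_{jk}$ equal if the corresponding two of $0,\tilde\beta_{j1},\ldots,\tilde\beta_{jk}$ differ by less than $\Delta/2$.

### 2.3. Computational issues

A method is *efficient* if it is computed by randomized circuits of polynomial size. This includes all polynomial-time algorithms, and in particular the convex fusion penalties above with tuning by cross-validation over a grid of polynomial size. Inputs are read to polynomially many digits. As is customary, reductions are written in exact arithmetic; they use only normal sampling, rounding and linear algebra, which can be carried out with exponentially small error.

Two distributions are *indistinguishable* if the rejection probabilities of every efficient test under them differ negligibly. The computational lower bounds use the following assumption, in which "efficient" and "negligible" refer to $N$.

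**(LWE)** Fix any $C>0$. Let $A$ have $N$ columns, at most $N^C$ rows, and independent entries uniform on $[0,1)$. Let $t_0$ be uniform on $\{-1,1\}^N$, and let $e$ be standard normal. Then $(A,\,At_0+N^{-C}e \bmod 1)$ is indistinguishable from $(A,c)$, where $c$ is uniform modulo 1 and independent of $A$.

This form follows from the usual LWE assumption with polynomial modulus. See Micciancio (2018) for the binary vector $t_0$, and Gupte, Vafa, and Vaikuntanathan (2022) for continuous $A$ and $e$. The usual assumption is in turn implied by the worst-case quantum hardness of approximating shortest vector problems in lattices within polynomial factors (Regev (2009)).

## 3. Large Sample Properties

### 3.1. Complete enumeration

Let

$$m^*=\frac{p\log s}{\log(s\sqrt p\,\Delta/\sigma)}. \tag{3.1}$$

**Proposition 1.** *Suppose that the design is normal and $\Delta\ge\sigma$, and fix $\delta>0$.*

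(a) *If $m\ge(1+\delta)m^*$, complete enumeration is consistent. Moreover, for a constant $C$,*
$$\operatorname{err}(\hat\beta^E)\le C\sigma^2\,\frac{ps\log p}{km}$$
*with probability tending to one, uniformly on $\mathcal B$.*

(b) *If $L\ge s\Delta$ and $m\le(1-\delta)m^*$, every method fails, whether efficient or not.*

The numerator in (3.1) is the information needed to describe one level, and the denominator is roughly the information in one observation. That discrete signals can be recovered from few measurements is well known (e.g., Wu and Verdú (2012)). Here the values are unknown and may differ between covariates. Under (2.2), learning them costs nothing to first order. Least squares in the selected model equals the oracle estimate with probability tending to one.

### 3.2. Efficient methods

**Proposition 2.** *Under (D), if $\nu_r\le\Delta/\log^2p$ w.o.p., then rounded ridge regression is consistent.*

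For the converse, let $\mathcal D_a$ be the distribution on the integers with weights proportional to $\exp\{-z^2/(2a^2)\}$. Let $\Pi$ be the distribution of $\beta$ under which the $\beta_{jr}/\Delta$ are independent with law $\mathcal D_a$, where

$$a^2=(1-1/\log p)\,L^2/\Delta^2 .$$

Under $\Pi$, the coefficients w.o.p. take at most $(L/\Delta)\log p$ values. The following is the main result.

**Proposition 3.** *Assume (D), (LWE) and $L\le\sqrt p\,\Delta$. Suppose that $\nu_r\ge p^\delta\Delta$ w.o.p. for some fixed $\delta>0$.*

(a) *Data from (2.1) with $\beta\sim\Pi$ are indistinguishable from data with independent normal random effects $\beta_{jr}\sim N(0,a^2\Delta^2)$.*

(b) *If $\beta\sim\Pi$, then for every efficient estimator and every fixed $\eta>0$, w.o.p.*
$$\|\hat\beta_r-\beta_r\|^2\ge(1-\eta)\,p\nu_r^2\qquad\text{for all } r .$$

(c) *Let $\beta\sim\Pi$, and let an efficient method report $V$ equations of the form $\beta_{jr}=\beta_{jr'}$, $r\ne r'$, or $\beta_{jr}=0$. If $V_0$ of them are true, then $EV_0\le o(1)EV+o(1)$.*

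(d) *If $s\ge(L/\Delta)\log p$, every efficient selection method fails on $\mathcal B$, and every efficient estimator satisfies*
$$\sup_{\beta\in\mathcal B}E\operatorname{err}(\hat\beta)\ge(1-o(1))\,pE\nu_1^2 .$$

For $\Omega=I$, the bound in (d) is attained by ridge regression, including the constant. Thus, in this regime, ignoring fusion is asymptotically minimax among efficient estimators. By (c), almost all fusions that an efficient method reports are wrong. Part (a) bears on the choice between fused fixed effects and random effects, discussed by Tutz and Oelker (2017): no efficient test can make that choice here.

Parts (a) and (b) do not use (2.2) and hold even for $k=1$. They therefore also apply to the grouping of coefficients within a single regression (Ke, Fan, and Wu (2015)).

The proof starts from the fact that the fused model is the random effects model conditioned on $\beta_r$ lying in a lattice. Given the data, the random effects model leaves a normal uncertainty about $\beta_r$. We split off a part of this uncertainty that, modulo the lattice, is an LWE sample and hence looks uniform. The conditioning then has no visible effect.

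Two known tools enter this argument. One is the randomized rounding of Peikert (2010). The other is the passage from LWE to normal samples by lifting and rotation (Gupte, Vafa, and Vaikuntanathan (2022)), which leads to the continuous LWE problem of Bruna et al. (2021). Placing the LWE matrix in the kernel of the design has a counterpart modulo an integer (Micciancio and Mol (2011)).

## 4. Comparison of Methods

For the normal design, the preceding results determine two different thresholds.

**Proposition 4.** *Let the design be normal. Fix $0<\rho<1/2$, $\tau\ge0$ and $\delta>0$, and set*
$$L=p^\rho\Delta,\qquad s=\lceil p^\rho\log p\rceil,\qquad \Delta=p^\tau\sigma,\qquad \alpha^*=\frac{2\rho}{1+2\rho+2\tau}.$$

(a) *Complete enumeration is consistent if $m\ge(\alpha^*+\delta)p$. Every method fails if $m\le(\alpha^*-\delta)p$.*

(b) *Rounded ridge regression is consistent if $m\ge p-p^{1-2\rho-\delta}$. Under (LWE), every efficient method fails if $m\le p-p^{1-2\rho+\delta}$.*

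(c) *If $m/p\to\alpha\in(\alpha^*,1)$, then $\operatorname{err}(\hat\beta^E)/\sigma^2\to0$ in probability, uniformly on $\mathcal B$. Under (LWE), every efficient estimator has*
$$\sup_{\beta\in\mathcal B}E\operatorname{err}(\hat\beta)\ge(1-\alpha-o(1))\,pL^2 .$$

As an illustration, take $\rho=0.05$ and $\Delta=\sigma$. Asymptotically, enumeration needs $p/11$ observations per level. An efficient method still fails with $0.99p$, for any polynomial number of levels allowed by (2.2). At $m=p/2$, the error of enumeration is small compared with $\sigma^2$. The worst-case error of an efficient estimator is at least about $pL^2/2$, while the estimate $\hat\beta=0$ never has error above $pL^2$.

The efficient threshold does not depend on $\tau$. Reducing the noise by a power of $p$ helps enumeration but leaves this threshold where it is. Some restriction on the noise is necessary, since lattice reduction recovers integer coefficients when the noise is exponentially small (Gamarnik and Zadik (2018)).

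## 5. Extension to a Fixed Number of Values

In Proposition 4 the number of values per coefficient grows, although as an arbitrarily small power of $p$. A gap remains even with two values.

**Proposition 5.** *Let the design be normal with $\Omega=I$. Fix $s\ge2$, $\tau>0$ and $\delta\in(0,1)$, and set $L=s\Delta$ and $\Delta=p^\tau\sigma$. Complete enumeration is consistent if*
$$m\ge\frac{1+\delta}{1+2\tau}\cdot\frac{2p\log s}{\log p}.$$
*Under (LWE), every efficient method fails if*
$$m\le(1-\delta)\,\frac{2p\log s}{\log p}.$$

So efficient methods need asymptotically at least $1+2\tau$ times as many observations. The proof replaces the design by an indistinguishable one that loses information about $\beta_r$. This type of argument was used by Micciancio and Peikert (2013) for LWE with small errors. Unlike Proposition 4, the lower bound is not matched by an algorithm.

## 6. Summary and Discussion

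Fusion penalties were introduced as a feasible substitute for complete enumeration. Under (LWE), no efficient substitute has the same statistical power in the setting of Proposition 4. The requirement of about $p$ observations per level, which adaptive weights inherit from least squares, is then shared by all efficient methods.

The lower bounds are asymptotic in $p$ and concern unfavorable coefficients, which take many values in no particular order. They do not preclude good performance for small $p$, for sparse departures from a common effect, or for ordinal modifiers with few changes between adjacent levels. They show that having few distinct values is not by itself enough for efficient estimation.

Two questions remain open. For fixed $s$, the efficient threshold lies between the orders $p/\log p$ and $p$, and we have not located it. Also, the reduction uses rotation invariance, so discrete covariates are not covered.

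## Appendix

We rescale so that $\Delta=1$. The letters $c,C$ denote positive constants, and $\varphi_K$ is the density of $N(0,K)$. The following standard facts are used.

1. An $m\times p$ standard normal matrix has norm at most $\sqrt m+\sqrt p+t$ with probability at least $1-e^{-t^2/2}$.
2. Let $\xi$ be standard normal and $M$ symmetric. For $t\ge1$, $|\xi^TM\xi-\operatorname{tr}M|\le Ct\|M\|_F$ with probability at least $1-4e^{-t}$. If $M\succeq0$, then (Laurent and Massart (2000))
$$P\{\xi^TM\xi\le(1-\eta)\operatorname{tr}M\}\le\exp\{-\eta^2\operatorname{tr}M/(4\|M\|)\}. \tag{A.1}$$
3. By Poisson summation,
$$\sum_{z\in\mathbb Z}\varphi_{v}(x+z)=1+2\sum_{l\ge1}e^{-2\pi^2vl^2}\cos(2\pi lx). \tag{A.2}$$
The sum is largest at $x=0$, so $z\sim\mathcal D_a$ satisfies $Ee^{tz}\le e^{a^2t^2/2}$. Averaging over normal $t$ gives $Ee^{\theta z^2}\le(1-2\theta a^2)^{-1/2}$ for $0\le\theta<1/(2a^2)$. Hence the normal and upper chi-square Chernoff bounds hold for $\mathcal D_a$.

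Finally, let $X=U\Omega^{1/2}$ and $a>0$, and put $S=(X^TX/\sigma^2+I/a^2)^{-1}$ and $S^0=(U^TU/\sigma^2+I/a^2)^{-1}$. Since $I\preceq\Omega^{-1}\preceq\kappa I$,

$$\kappa^{-1}\Omega^{-1/2}S^0\Omega^{-1/2}\preceq S\preceq\Omega^{-1/2}S^0\Omega^{-1/2},\qquad \kappa^{-1}\le\frac{\operatorname{tr}S}{\operatorname{tr}S^0}\le\kappa. \tag{A.3}$$

A *grid* is a product $\mathcal A=\mathcal A_1\times\cdots\times\mathcal A_p$, where each $\mathcal A_j$ consists of at most $s$ numbers that are at least 1 apart.

**Lemma A.1.** *Let $\sigma\le1$, and fix $c_0,\delta>0$. For large $p$, every grid $\mathcal A$, every $x\in\mathbb R^p$ and every $\ell\ge(1+\delta)m^*$,*
$$\sum_{b\in\mathcal A:\ \|b-x\|\ge1/2}\big(1+c_0\|b-x\|^2/\sigma^2\big)^{-\ell/2}\le e^{-cp/\log p}.$$

**Proof.** Note that $m^*\ge cp/\log p$, and let $t_1^2=p/\log^3p$. At most one element of $\mathcal A_j$ is closer than $1/2$ to $x_j$. A point within distance $t_1$ of $x$ uses some other element in at most $4t_1^2$ coordinates. There are thus at most $(1+ps)^{4t_1^2}\le e^{Cp/\log^2p}$ such points, and each contributes at most $(1+c_0/4)^{-m^*/2}$.

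Next consider the points at distance in $(t,2t]$, where $t=2^it_1$, $i\ge0$. The unit cubes centered at grid points are disjoint, and the unit ball has volume at most $(2\pi e/p)^{p/2}$. So the number of these points is at most $\min\{s,C(1+t/\sqrt p)\}^p$.

With $\theta=m^*/p\in(0,1)$, we have $\min(s,v)\le s^{1-\theta}v^\theta$, and (3.1) gives $s^{1-\theta}=(\sqrt p/\sigma)^\theta$. The number of points is therefore at most
$$\{C(\sqrt p+t)/\sigma\}^{m^*}\le(Ct\sigma^{-1}\log^{3/2}p)^{m^*}.$$
Each contributes at most $(\sqrt{c_0}\,t/\sigma)^{-(1+\delta)m^*}$, so together they contribute at most $(Ct^{-\delta}\log^{3/2}p)^{m^*}$. For large $p$ the sum over $i$ is at most $e^{-m^*}$. ∎

**Proof of Proposition 1.** (a) Write $\hat\beta=\hat\beta^E$. All events below have probability tending to one, uniformly on $\mathcal B$. In particular, $\|X_r\|\le C\sqrt{m\log p}$ and $\|\epsilon_r\|^2=(1+o(1))m\sigma^2$ for all $r$.

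*Step 1: most levels are estimated well.* Let $\psi(v)=\log\{1+\|v\|^2/(4\kappa\sigma^2)\}$. Integrating over the errors and then the design gives, for fixed $b$,

$$E\exp\Big\{\frac{\operatorname{RSS}(\beta)-\operatorname{RSS}(b)}{4\sigma^2}\Big\}=\prod_r\Big(1+\frac{\|\Omega^{1/2}(b_r-\beta_r)\|^2}{4\sigma^2}\Big)^{-m/2}\le\prod_re^{-m\psi(b_r-\beta_r)/2}.$$

Round the entries of $\hat\beta$ down to multiples of $1/K$, where $K$ is a sufficiently large integer power of $p$. The result $\bar b$ satisfies
$$\operatorname{RSS}(\bar b)\le\operatorname{RSS}(\hat\beta)+\sigma^2\le\operatorname{RSS}(\beta)+\sigma^2.$$
Rounding preserves gaps of at least 1. So all columns of $\bar b$ lie in one grid from a fixed family of at most $e^{Cps\log p}$ grids.

Let $\ell=m(1+\delta/2)/(1+\delta)$. Summing over this family, define

$$W=\sum_{\mathcal A}\ \sum_{b_1,\ldots,b_k\in\mathcal A}\exp\Big\{\frac{\operatorname{RSS}(\beta)-\operatorname{RSS}(b)}{4\sigma^2}+\frac{m-\ell}2\sum_r\psi(b_r-\beta_r)\Big\}.$$

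At most one point of a grid is closer than $1/2$ to $\beta_r$. Lemma A.1 thus yields $EW\le e^{Cps\log p}(1+e^{-cp/\log p})^k$, and Markov's inequality gives $\log W\le Cps\log p$. Keeping only the term $\bar b$ and undoing the rounding, we obtain

$$\sum_r\min\{\|\hat\beta_r-\beta_r\|^2,\sigma^2\}\le C\sigma^2\frac{ps\log p}{m}\le C\sigma^2s\log^2p. \tag{A.4}$$

*Step 2: the values are matched.* Call level $r$ good if $\|\hat\beta_r-\beta_r\|<\sigma/2$. By (A.4) and (2.2), fewer than $g/2$ levels are not good. Let $\mathcal A_j$ now be the set of true values of coefficient $j$.

Each true value and each fitted value occurs on at least $g/2$ good levels. By (B2) and $\sigma\le1$, there is therefore a bijection $\pi_j$ from $\mathcal A_j$ to the fitted values, with $|\pi_j(v)-v|<1/2$ and $\hat\beta_{jr}=\pi_j(\beta_{jr})$ on good levels. Also, $\pi_j(v)=0$ if and only if $v=0$. From (A.4),

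$$\sum_j\sum_{v\in\mathcal A_j}(\pi_j(v)-v)^2\le\frac2g\,C\sigma^2s\log^2p\le\frac{C\sigma^2}{\log^2p}. \tag{A.5}$$

Let $\pi$ act coordinatewise. Then $\|X_r(\pi(b)-b)\|=o(\sigma\sqrt m)$, uniformly in $r$ and $b\in\mathcal A$.

*Step 3: all levels are assigned correctly.* Let $\theta=1/(8\kappa)$ and $b\in\mathcal A\setminus\{\beta_r\}$, and put $x=\|b-\beta_r\|^2/(\kappa\sigma^2)\ge8\theta$. The entries of $y_r-X_rb$ are independent centered normal with variance at least $\sigma^2(1+x)$. We have $e^{\theta(1+\theta)}\le\min\{2,\,1+\theta+\theta x/2\}$, so Chernoff's bound gives

$$P\{\|y_r-X_rb\|^2\le(1+\theta)m\sigma^2\}\le\Big(\frac{1+\theta+\theta x}{e^{\theta(1+\theta)}}\Big)^{-m/2}\le(1+\theta x/4)^{-m/2}.$$

By Lemma A.1, none of these events occurs. Together with Step 2, this shows
$$\|y_r-X_r\pi(b)\|>\|y_r-X_r\pi(\beta_r)\|\qquad\text{for all } r \text{ and all } b\in\mathcal A\setminus\{\beta_r\}.$$
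Every column of $\hat\beta$ has the form $\pi(b)$, and $\pi(\beta)$ is admissible in the minimization. Hence $\hat\beta=\pi(\beta)$, which has the true model. By (A.5) the truncation in (A.4) is inactive, and the error bound follows.

(b) Since observations can be discarded, assume $m=\lfloor(1-\delta)m^*\rfloor$. Give levels $2,\ldots,k$ fixed columns $(v,\ldots,v)^T$, using each $v\in\{1,\ldots,s\}$ at least $g$ times. Draw $\beta_1$ uniformly from $\{1,\ldots,s\}^p$. Then $\beta\in\mathcal B$, and the model determines $\beta_1$.

With probability tending to one, $y_1$ lies in the centered ball of squared radius $2m(\sigma^2+ps^2)$. Its density given $(X_1,\beta_1)$ is at most $(2\pi\sigma^2)^{-m/2}$. Given everything else, the sets of $y_1$ on which different values of $\beta_1$ are selected are disjoint. By the volume bound above, the success probability is at most
$$o(1)+s^{-p}(4s\sqrt p/\sigma)^m\le o(1)+4^ms^{-\delta p}.$$
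This tends to zero because $m\le2p\log s/\log p$. ∎

**Proof of Proposition 2.** Drop the index $r$. Take $S^0$ with $a=L$, and put $M=S^0/L^2$, $f=\Omega^{-1/2}e_j$ and $b=\Omega^{1/2}\beta$, where $e_j$ is the $j$th unit vector. Then $0\preceq M\preceq I$, and $\operatorname{tr}M\le\kappa p\nu^2/L^2$ by (A.3). Direct calculation gives

$$\Big(1-\frac{\operatorname{tr}M}p\Big)(\tilde\beta_j-\beta_j)=f^T\Big(\frac{\operatorname{tr}M}pI-M\Big)b+\sigma^{-2}f^TS^0U^T\epsilon .$$

The factor on the left is at least $1/2$ w.o.p. The law of $M$ is invariant under orthogonal conjugation. Represent a uniform unit vector as $\xi/\|\xi\|$, and apply Fact 2 and polarization. This shows that for fixed $v,v'$,

$$\Big|v^T\Big(M-\frac{\operatorname{tr}M}pI\Big)v'\Big|\le C\|v\|\|v'\|\|M\|_F\frac{\log p}p,$$

except with probability $o(1/(pk))$.

We have $\|M\|_F\le(\operatorname{tr}M)^{1/2}$, $\|f\|^2\le\kappa$ and $\|b\|\le\sqrt pL$. So the first term on the right is at most $C\nu\log p$ in absolute value. Given $U$, the second term is centered normal with variance at most $L^2f^TMf$. This is at most $C\nu^2\log p$, because $\|M\|_F\le\operatorname{tr}M$.

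A union bound now gives $|\tilde\beta_{jr}-\beta_{jr}|\le C\nu_r\log p<1/4$ for all $j,r$, with probability tending to one. On this event the rounding rule returns the true model. ∎

**Lemma A.2** (Peikert (2010)). *Let $N$ be at least a fixed positive power of $p$, let $K\succeq NI$, and let $x\in\mathbb R^p$. One can efficiently draw $w\in x+\mathbb Z^p$ such that each point has probability $\varphi_K(w)$, up to a uniformly negligible relative error. If $x$ is uniform modulo 1, the law of $w$ is within negligible total variation of $N(0,K)$.*

**Proof.** Draw $h\sim N(0,K-NI)$. Then draw the $w_j\in x_j+\mathbb Z$ independently, with weights proportional to $\varphi_N(w_j-h_j)$. By (A.2), each normalizing constant is within $e^{-N}$ of one. Integrating over $h$ gives the first claim, and integrating over $x$ gives the second. ∎

We call this *lifting $x$ with covariance $K$*. The next lemma is the reduction for a single level.

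**Lemma A.3.** *Assume (LWE), and fix $\delta>0$. Let $0<a\le\sqrt p$, and let $D$ be a fixed $m\times p$ matrix of polynomially bounded norm such that*
$$\Lambda=(D^TD/\sigma^2+I/a^2)^{-1}=\operatorname{diag}(\lambda_1,\ldots,\lambda_p),\qquad \lambda_1\ge\cdots\ge\lambda_p,\qquad \operatorname{tr}\Lambda\ge p^{1+\delta}.$$
*There are indistinguishable distributions $P_0,P_1$ of $(X,y,w)$ that have the following properties up to negligible total variation. Under both, $X=DO\Omega^{1/2}$ with $O$ uniform on the orthogonal group. With $S$ as in (A.3) and $\epsilon\sim N(0,\sigma^2I)$:*

(i) *Under $P_0$, $y=Xb+\epsilon$, where $b\sim N(0,a^2I)$, $X$ and $\epsilon$ are independent. There is a random matrix $T$, with $0\preceq T\preceq S/2$ and $\operatorname{tr}T\le Cp^{1+\delta/2}$, such that $w$ given $(X,y,T)$ is normal with covariance $S-T$.*

(ii) *Under $P_1$, $y=Xz+\epsilon$, where $z\sim\mathcal D_a^{\otimes p}$, $X$ and $\epsilon$ are independent. Moreover, $\max_j|w_j-z_j|\le p^{\delta/4}\log p$ w.o.p.*

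**Proof.** Let $N=\lfloor p^{\delta/4}\rfloor$. From $\operatorname{tr}\Lambda\le pa^2$ we get $a^2\ge p^\delta\ge2N$. There is an index $d>N$ with

$$\lambda_d\ge144\kappa N^2p/d. \tag{A.6}$$

Otherwise we would have $\operatorname{tr}\Lambda\le Np+144\kappa N^2p\log p<p^{1+\delta}$.

Choose $C_0$ so large that $p\le N^{C_0}$ and that $\omega=N^{-C_0}$ satisfies $4\kappa\omega^2\le\lambda_p$. Let $(A,c)$ be an instance of (LWE) with $p$ rows. Either $c$ is uniform (case 0), or $c\equiv At_0+\omega e$ modulo 1 (case 1). We map $(A,c)$ efficiently to $(X,y,w)$ and let $P_0,P_1$ be the resulting distributions, which are then indistinguishable. Negligible changes in total variation are ignored below.

*Step 1: a normal matrix and a normal secret.* Lift each column of $A$ with covariance $N\Omega^{-1}$. The result can be written as $\sqrt N\,\Omega^{-1/2}G_1$, with $G_1$ standard normal and independent of $(t_0,e)$. As $t_0$ is an integer vector,
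$$At_0\equiv\Omega^{-1/2}G_1(\sqrt N\,t_0)\pmod 1,\qquad \|\sqrt N\,t_0\|=N.$$

Let $v=4N^2/d$ and draw $\Gamma^2\sim v\chi^2_d$. Since $d>N$, w.o.p. $N^2\le\Gamma^2\le8N^2$. Append $d-N$ new standard normal columns to $G_1$, obtaining $G_2$. Add $(\Gamma^2-N^2)^{1/2}$ times the last column of $\Omega^{-1/2}G_2$ to $c$. Finally, put $G=G_2Q$ for a uniform orthogonal $d\times d$ matrix $Q$.

Then $G$ is standard normal and independent of $(Q,\Gamma,t_0,e)$. In case 0, $c$ is uniform and independent of $G$. In case 1,

$$c\equiv\zeta:=\Omega^{-1/2}Gt+\omega e\pmod1,\qquad t=Q^T\big(\sqrt N\,t_0^T,0,\ldots,0,(\Gamma^2-N^2)^{1/2}\big)^T .$$

The vector $t$ has length $\Gamma$ and uniform direction, so $t\sim N(0,vI_d)$, independently of $G$. Given $G$, therefore,
$$\zeta\sim N(0,T),\qquad T=v\,\Omega^{-1/2}GG^T\Omega^{-1/2}+\omega^2I .$$
Given $t$ instead, each $\zeta_j$ is centered normal with variance at most $\kappa\Gamma^2+1$. Hence $\max_j|\zeta_j|\le N\log p$ w.o.p.

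*Step 2: the design.* Draw $O$ uniformly among the orthogonal matrices whose first $d$ rows span the column space of $G$. That space is uniformly distributed, so $O$ is uniform. Put $X=DO\Omega^{1/2}$.

W.o.p. $\|G\|^2\le9p$, and then (A.6) gives $vGG^T\preceq O^T\Lambda O/(4\kappa)$. By (A.3) and the choice of $\omega$, each of the two summands of $T$ is bounded by $S/4$. Thus

$$T\preceq S/2\preceq a^2I/2,\qquad \operatorname{tr}T\le36\kappa N^2p+p\le Cp^{1+\delta/2}.$$

*Step 3: the response.* Fix $(G,O)$, and consider the following auxiliary normal vectors:

$$y'\sim N(0,a^2XX^T+\sigma^2I),\qquad w'\mid y'\sim N(SX^Ty'/\sigma^2,\ S-T),\qquad \zeta'\sim N(0,T),$$

with $\zeta'$ independent of $(y',w')$. Put $b=w'-\zeta'$. Then $b\mid y'\sim N(SX^Ty'/\sigma^2,S)$, which is the posterior distribution in the random effects model. So $(b,y')$ has density

$$\varphi_{a^2I}(b)\,\varphi_{\sigma^2I}(y'-Xb). \tag{A.7}$$

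In particular, $w'\sim N(0,K)$ with $K=a^2I-T\succeq NI$. Let $q(\cdot\mid\cdot)$ be the normal conditional density of $y'$ given $w'$.

The reduction lifts $c$ with covariance $K$ to obtain $w$. It then draws $y$ from $q(\cdot\mid w)$.

*Step 4: the two cases.* In case 0, Lemma A.2 shows that $(w,y)$ is distributed as $(w',y')$. This proves (i).

In case 1, $z=w-\zeta$ is an integer vector. Use Lebesgue measure for $\zeta$ and $y$, and counting measure for $z$. Given $(G,O)$, the density of $(\zeta,z,y)$ is then, up to negligible relative error,
$$\varphi_T(\zeta)\,\varphi_K(z+\zeta)\,q(y\mid z+\zeta).$$
This is the density of $(\zeta',b,y')$, evaluated at $b=z$. Integrating out $\zeta$ thus gives (A.7) at $b=z$. So $z\sim\mathcal D_a^{\otimes p}$ and $y\mid z\sim N(Xz,\sigma^2I)$, whatever the value of $X$. Together with the bound on $\zeta$ from Step 1, this proves (ii). ∎

**Proof of Proposition 3.** By (D) and the singular value decomposition, $U_r$ is distributed as $DO$. Here $D^TD$ is diagonal with nondecreasing entries, and $O$ is uniform and independent of $D$. For $S$ as in (A.3),
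$$\operatorname{tr}S\ge(a/L)^2p\nu_r^2=(1-o(1))p\nu_r^2 .$$
By (A.3), $D$ therefore satisfies the conditions of Lemma A.3 w.o.p. For every such $D$ we have $\operatorname{tr}S\ge p^{1+\delta}/\kappa$ and $\|S\|\le p$.

When level $r$ is considered, we fix $D$ as well as the coefficients and data of all other levels. Their least favorable values can be built into a circuit. The negligible bounds from Lemma A.3 thus hold uniformly and can be averaged.

(a) Change the distribution of the coefficients one level at a time. By Lemma A.3, each of the $k$ changes has a negligible effect on an efficient test.

(b) Let $\eta<1$. Compute $\hat\beta_r$ with $(X,y)$ as the data of level $r$, and consider the efficient test that rejects if
$$\|\hat\beta_r-w\|^2\le(1-\eta/2)\operatorname{tr}S .$$

Under $P_0$, given $(X,y,T)$, the vector $w$ is normal with covariance $S-T$, and $\operatorname{tr}(S-T)=(1-o(1))\operatorname{tr}S$. A ball has the largest normal probability when it is centered at the mean (Anderson (1955)). By (A.1), the rejection probability is at most $\exp(-c\eta^2p^\delta)$ plus a negligible term. It is therefore negligible under $P_1$ as well.

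Under $P_1$, w.o.p. $\|w-z\|^2\le p^{1+\delta/2}\log^2p=o(\operatorname{tr}S)$. For large $p$, the event $\|\hat\beta_r-z\|^2<(1-\eta)p\nu_r^2$ then implies rejection, so it has negligible probability. A union bound over $r$ proves (b).

(c) Each equation has the form $\beta_{jr}=x$, where $x$ is zero or one of the fixed coefficients of another level. Let $F$ be the event that the equation is reported.

Under $P_0$, the conditional variance of $w_j$ is at least $S_{jj}/2\ge f^TO^T\Lambda Of/(2\kappa)$, where $f=\Omega^{-1/2}e_j$ has length at least one. By (A.1), this variance is w.o.p. at least $cp^\delta$. Put $h=p^{\delta/4}\log p$. Up to negligible terms,

$$P_1(F,\ z_j=x)\le P_1(F,\ |w_j-x|\le h)\le P_0(F,\ |w_j-x|\le h)\le\frac{Ch}{p^{\delta/2}}P_0(F)\le\frac{Ch}{p^{\delta/2}}P_1(F).$$

Since $h/p^{\delta/2}\to0$, summing over the polynomially many equations proves (c).

(d) Let $R=\lfloor L\log p/3\rfloor$, so that $2R+1\le s$. By Fact 3, columns drawn as under $\Pi$ w.o.p. satisfy (B3) and have entries in $\{-R,\ldots,R\}$.

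To ensure (B1), split the covariates into at most $2\log^2p$ blocks of size at most $p/\log^2p$. For each block and each $v\in\{-R,\ldots,R\}$, reserve $g$ levels whose column equals $v$ on the block and zero elsewhere. These columns satisfy (B3), and there are at most $2sg\log^2p=o(k)$ of them. Draw all other columns as under $\Pi$. Then $\beta\in\mathcal B$ w.o.p.

The data of the reserved levels can be simulated, so (b) applies to the remaining $(1-o(1))k$ levels. Since $\nu_r\le L$ is polynomially bounded, negligible events do not affect the resulting lower bound on the expectation. This proves the risk bound. Finally, the true model and the reserved columns determine $\beta$ exactly. By (b), an efficient method finds that model with negligible probability. ∎

**Proof of Proposition 4.** (a) We have $m^*/p\to\alpha^*$, and this remains true if $s$ is replaced by $\lfloor p^\rho\rfloor$. Apply Proposition 1(a) to $\mathcal B$, and Proposition 1(b) to the subclass with at most $\lfloor p^\rho\rfloor$ values.

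(b) For the first claim we may assume $\delta<1-2\rho$. Since $\nu_r$ decreases when rows are added, it suffices to consider $m=p-d$ with $d=\lfloor p^{1-2\rho-\delta}\rfloor$. Each diagonal entry of $(U_rU_r^T)^{-1}$ is distributed as $1/\chi^2_{d+1}$, and so is at most $2/d$ w.o.p. By (A.3),
$$\nu_r^2\le\frac\kappa p\big\{dL^2+\sigma^2\operatorname{tr}(U_rU_r^T)^{-1}\big\}\le\kappa\,(p^{-\delta}+2/d),$$
and Proposition 2 applies.

For the second claim, the kernel of $X_r$ gives $\nu_r^2\ge L^2(p-m)/p\ge p^\delta$. Proposition 3(d) applies with $\delta/2$ in place of $\delta$.

(c) Proposition 1(a) gives $\operatorname{err}(\hat\beta^E)/\sigma^2\le Cs\log p/k\to0$. The lower bound follows from Proposition 3(d) and $\nu_r^2\ge L^2(1-m/p)$. ∎

**Proof of Proposition 5.** The first claim is Proposition 1(a). For the second, we may assume $m=\lfloor2(1-\delta)p\log s/\log p\rfloor$. Draw $\beta$ as in the proof of Proposition 1(b). It suffices to show that an efficient method recovers $\beta_1$ with probability tending to zero.

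Fix $\gamma\in(0,1/2)$ with $(1-\delta)(1+\gamma)(1+2\gamma)<1$. Put $q=\lceil(1+\gamma)m\rceil$, $a=q^\gamma$ and $\sigma_0=\sigma/p^2$. Let $F$ be a uniform $m\times q$ matrix with orthonormal rows. Let the $q\times p$ matrix $Z$ have independent $\mathcal D_a$ entries, and let $\Xi$ be an $m\times p$ standard normal matrix. Define

$$X'=\frac{FZ+\sigma_0\Xi}{(a^2+\sigma_0^2)^{1/2}} .$$

Lemma A.3 applies in dimension $q$, with $D=(0\,|\,I_m)$, $\Omega=I$ and noise level $\sigma_0$, because $\operatorname{tr}\Lambda\ge(q-m)a^2\ge q^{1+\gamma}$. Since $FF^T=I$, it shows that a column of $X'$ is indistinguishable from a standard normal vector, even when $F$ is revealed. Given $F$, the other columns can be simulated. Replacing them one at a time shows that $X'$ is indistinguishable from a standard normal matrix.

Given a candidate design for level 1, a test can draw $\beta_1$ and all remaining data itself, and check whether the method succeeds. The success probability therefore changes negligibly if $X_1$ is replaced by $X'$.

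Now omit the contribution of $\sigma_0\Xi\beta_1$ from $y_1=X'\beta_1+\epsilon_1$. This changes the joint distribution by at most $\sigma_0s\sqrt{mp}/\sigma=o(1)$ in total variation. With all other randomness fixed, the output then depends on $\beta_1$ only through $Z\beta_1\in\mathbb Z^q$. By Fact 3, the entries of $Z\beta_1$ are w.o.p. bounded by $as\sqrt p\log p$. Hence the success probability is at most

$$o(1)+s^{-p}\,(3as\sqrt p\log p)^q=o(1)+s^{-p\{1-(1-\delta)(1+\gamma)(1+2\gamma)+o(1)\}},$$

which tends to zero. ∎
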